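# Attainable rates, up to logarithms, for pooling many heterogeneous heavy-tailed samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, what a data-driven rule can gain by pooling $m$ independent heavy-tailed samples of comparable size $n$. A strict majority of the samples share a tail index and satisfy a Hall-type second-order bound. The others satisfy weaker bounds or are arbitrary, and it is not known which sample is which. The number $m$ may be as large as $n^{2|\rho_{\max}|}$, where $\rho_{\max}<0$ is the weakest second-order parameter that is imposed. We show that a family of rates, indexed by the pattern of heterogeneity, can be attained by a single estimator exactly when it satisfies one inequality for each pair of patterns. The inequality involves a modulus defined by an extremal problem for polynomials. The same modulus gives the optimal length of honest confidence intervals, and it governs extreme quantile estimation under tail homoskedasticity. We compute it in closed form for distributed inference with an unknown number of unreliable machines. There, joint adaptation to this number and to the second-order parameter can cost a power of $m$, and we find that power.

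**Keywords:** Adaptive estimation; Distributed inference; Extreme quantiles; Heavy tails; Pooling

## 1. Introduction

Extreme value estimators use only a small part of each sample, which makes it attractive to combine samples with a common tail index. Weighted averages of Hill estimators were studied by Dematteo and Clémençon (2016) and Kinsvater, Fried and Lilienthal (2016). Chen, Li and Zhou (2022) considered averages over a growing number of machines. Daouia, Padoan and Stupfler (2024), hereafter DPS, developed a general theory of optimal weights, together with pooled extreme quantile estimators and tests of tail homogeneity. They allow either a fixed number of different distributions or a growing number of identically distributed samples.

These results describe particular estimators at fixed distributions. For a single sample, the limits of all estimators are also known. Hall and Welsh (1984) and Drees (1998) found the minimax rates. Carpentier and Kim (2015) and Boucheron and Thomas (2015) showed that ignorance of the second-order parameter costs only a power of $\log\log n$; see also Lederer, Sabourin and Taheri (2025). We know of no corresponding theory of adaptation for many heterogeneous samples.

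Such a theory faces a difficulty that is specific to pooling. With $k$ extremes in each of $m$ samples, a bias of order $(mk)^{-1/2}$ matters, whereas one sample only reveals a bias of order $k^{-1/2}$. The samples that deserve a small weight therefore cannot be identified one at a time.

We describe heterogeneity by a *profile* $\boldsymbol\rho$, an unlabelled list of second-order parameters in which a minority of the samples may be left unrestricted. The samples are independent and of comparable size $n$, and $m\le n^{2|\rho_{\max}|}$. Our main result, Theorem 1, is that one estimator can have error $R(\boldsymbol\rho)$ simultaneously over a given set of profiles if and only if, up to logarithmic factors,
$$R(\boldsymbol\rho)+R(\boldsymbol\rho')\ \ge\ \Delta(\boldsymbol\rho,\boldsymbol\rho')\quad\text{for all }\boldsymbol\rho,\boldsymbol\rho'\text{ in that set}.$$
The modulus $\Delta$ is defined in Section 2.2. The estimators that attain these rates pool polynomials in Hill or Weissman estimators computed on disjoint blocks of each sample.

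The simplest profiles state that all but $b$ samples have second-order parameter at most $\rho$. For two such profiles, with $\rho'\le\rho$, the modulus is of order
$$\left\{\frac{(1+b/\sqrt m)(1+b'/\sqrt m)}{mn}\right\}^{|\rho|/(1+2|\rho|)}$$
up to logarithms. Three consequences follow, again up to logarithms.

- The rate of the benchmark Hill estimator on $mn$ observations survives $\sqrt m$ unreliable samples, and no more.
- A rule can adapt to $\rho$ or to $b$, but in general not to both.
- A confidence interval that allows for $m/4$ unreliable samples has at best the accuracy of $n\sqrt m$ observations when there are none, whatever preliminary test it uses. This accuracy is attainable.

Several ideas come from other areas. The use of a between-class modulus for adaptive estimation and inference is due to Cai and Low (2004, 2005), who treat convex classes in Gaussian white noise. Liu and Gao (2019) proved that a density estimator cannot adapt to both smoothness and Huber contamination. Hanneke and Kpotufe (2022) found obstacles to adaptation in multitask learning, and Qiao and Valiant (2018) studied learning from unreliable batches. For Gaussian means with sparse shifts, Kotekal and Gao (2024) obtained the minimax rate and Wang, Chai and Gao (2026) the length of adaptive intervals. These are single-threshold Gaussian counterparts of our Corollaries 1 and 3, and are sharper in their logarithmic factors. The duality between polynomials and priors with matching moments is that of Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016). Moments of a population of parameters are estimated from replicates in Tian, Kong and Valiant (2017). Our main new step is to show that, for any two profiles, a problem involving all thresholds and all labellings reduces to a moment problem at one threshold.

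Section 2 contains the general theory, Section 3 applies it to distributed inference, and Section 4 discusses its limits. All proofs are in the Appendix.

## 2. Pooling heterogeneous samples

### 2.1. Heterogeneity profiles

Fix $0<\gamma_{\min}<\gamma_{\max}$, $\rho_{\min}\le\rho_{\max}<0$, $K>0$, $t_0>1$ and $C_0\ge1$. Unspecified constants, the meaning of "$n$ large" and all $\mathrm o(1)$ terms depend on these numbers only.

Sample $j\in\{1,\dots,m\}$ consists of $n_j$ i.i.d. observations with distribution function $F_j$ and tail quantile function $U_j(t)=F_j^{\leftarrow}(1-1/t)$. We assume throughout:

$(\mathcal S)$ The samples are independent, $n\le n_j\le C_0n$ for all $j$, and $1\le m\le n^{2|\rho_{\max}|}$.

Put $N=mn$ and $\ell=\lceil\log N\rceil$, so that $\ell$ is of order $\log n$. We write $x\approx y$ if $\ell^{-C}\le x/y\le\ell^C$ for a constant $C$ and $n$ large. Our second-order condition is:

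$\mathcal C(\gamma,c,\rho)$ For all $t\ge t_0$, $U(t)>0$ and $|\log U(t)-c-\gamma\log t|\le Kt^{\rho}$.

For suitable $K$ and $t_0$, this holds under second-order regular variation with parameter $\rho<0$ and an auxiliary function of order $t^\rho$ (Lemma B.2 of DPS). It becomes weaker as $\rho$ increases.

A **profile** is a vector $\boldsymbol\rho=(\rho_1\ge\dots\ge\rho_m)$ with entries in $\{0\}\cup[\rho_{\min},\rho_{\max}]$, whose last $\lfloor m/2\rfloor+1$ entries have a common nonzero value $\bar\rho$. A zero entry will mean that nothing at all is assumed about the corresponding distribution. We treat two problems together, each with a class $\mathcal P(\boldsymbol\rho)$ and a target $\vartheta$.

- **Tail index.** The class $\mathcal P(\boldsymbol\rho)$ consists of all $(F_1,\dots,F_m)$ for which there are $\gamma\in[\gamma_{\min},\gamma_{\max}]$, real numbers $c_j$ and a permutation $\sigma$ such that $U_{\sigma(j)}$ satisfies $\mathcal C(\gamma,c_j,\rho_j)$ whenever $\rho_j\ne0$. The target is $\vartheta=\gamma$.
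- **Extreme quantile.** In addition, the $c_j$ have a common value $c\in[-K,K]$, which is tail homoskedasticity. For a given $p\in[N^{-C_0},1/n]$, the target is $\vartheta=c+\gamma\log(1/p)$.

The majority requirement makes $\vartheta$ identifiable. In the second problem, $\vartheta$ is within $Kn^{\bar\rho}$ of the logarithm of the $(1-p)$-quantile of every majority sample. This gap is at most $K$ times the modulus defined below.

**Remark 1 (On the number of samples).** The bound on $m$ says that the bias of a restricted sample at $k=1$ is at most of the order of the pooled standard error. The bias condition in Theorem 6 of DPS imposes the same restriction when the auxiliary function is a power.

### 2.2. Attainable rates

For an integer $k\in[1,n]$, let $\boldsymbol\lambda(k)$ have entries
$$\lambda_j(k)=\min\{1,\sqrt k\,(n/k)^{\rho_j}\}.$$
This is the usual ratio of bias to standard deviation of a Hill estimator, truncated at 1. Primes will refer to a second profile $\boldsymbol\rho'$.

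Let $\Pi$ be the space of real polynomials $f$ of degree at most $\ell$ with $f(0)=0$, and let $\|f\|_d=\max_{|x|\le d}|f(x)|$. For $\boldsymbol\lambda,\boldsymbol\lambda'\in[0,1]^m$, define
$$Q(f)=\frac1m\sum_{j=1}^m\max_{|x|\le\lambda_j}f(x)+\frac1m\sum_{j=1}^m\max_{|x|\le\lambda'_j}\{-f(x)\}+\frac{\|f\|_1}{\sqrt m},$$
$$\omega(\boldsymbol\lambda,\boldsymbol\lambda')=\max\{d\in[0,1]:\ \|f\|_d\le Q(f)\text{ for all }f\in\Pi\}.$$
The first two terms of $Q$ measure how far the two profiles can move an average of $f$ in opposite directions. The third is the sampling error of that average. With $\rho^*=\max(\bar\rho,\bar\rho')$, the modulus is
$$\Delta(\boldsymbol\rho,\boldsymbol\rho')=\min_{1\le k\le n}\left\{\frac{\omega(\boldsymbol\lambda(k),\boldsymbol\lambda'(k))}{\sqrt k}+\Big(\frac nk\Big)^{\rho^*}\right\}.\tag{1}$$
Changing $f$ into $-f$ shows that $\Delta$ is symmetric. It is also nondecreasing in the entries of each profile.

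**Theorem 1.** *Assume $(\mathcal S)$, let $n$ be large and put $A=13+12|\rho_{\min}|$. Let $\Theta$ be any set of profiles and $R:\Theta\to(0,\infty)$ any function. The following statements hold for both the tail index and the extreme quantile.*

1. *(Sufficiency) If $R(\boldsymbol\rho)+R(\boldsymbol\rho')\ge\ell^{A}\Delta(\boldsymbol\rho,\boldsymbol\rho')$ for all $\boldsymbol\rho,\boldsymbol\rho'\in\Theta$, then the estimator (2) below satisfies*
$$\sup_{\boldsymbol\rho\in\Theta}\ \sup_{\mathcal P(\boldsymbol\rho)}\mathbb P\big(|\widehat\vartheta-\vartheta|>R(\boldsymbol\rho)\big)\le 1/N.$$
2. *(Necessity) If this supremum is at most $1/3$ for some estimator, then $R(\boldsymbol\rho)+R(\boldsymbol\rho')\ge\ell^{-A}\Delta(\boldsymbol\rho,\boldsymbol\rho')$ for all $\boldsymbol\rho,\boldsymbol\rho'\in\Theta$.*

We next evaluate $\Delta$ in three cases. For $0\le b<m/2$, let $[\rho,b]$ be the profile with $b$ zeros and $m-b$ entries equal to $\rho$. Write $\kappa(\rho)=|\rho|/(1+2|\rho|)$.

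**Proposition 1.** *Assume $(\mathcal S)$.*

1. *For any profile,*
$$\Delta(\boldsymbol\rho,\boldsymbol\rho)\approx\min_k\Big\{\frac1{\sqrt{mk}}+\frac1{m\sqrt k}\sum_{j}\lambda_j(k)+\Big(\frac nk\Big)^{\bar\rho}\Big\}.$$
2. *If $\boldsymbol\rho$ has at least $b'$ zeros and $\eta'=b'/m+m^{-1/2}$, then*
$$\Delta(\boldsymbol\rho,[\rho',b'])\approx\min_k\min_{0<h\le1}\Big\{\frac{\eta'}{h\sqrt k}+\frac1{m\sqrt k}\sum_j\min(\lambda_j(k),h)+\Big(\frac nk\Big)^{\rho^*}\Big\}.$$
3. *For any $\rho,\rho'\in[\rho_{\min},\rho_{\max}]$ and $b,b'<m/2$,*
$$\Delta([\rho,b],[\rho',b'])\approx\left\{\frac{(1+b/\sqrt m)(1+b'/\sqrt m)}N\right\}^{\kappa(\max(\rho,\rho'))}.$$

**Remark 2 (On exact tail homogeneity).** In our lower bound, all $m$ distributions coincide with one Pareto distribution beyond some point. Knowing that every sample is tail homogeneous, or tail homoskedastic, would therefore not improve the rates. This does not conflict with the data-driven weights of DPS, whose guarantees concern fixed $m$ and fixed distributions.

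### 2.3. Polynomial pooling of Hill and Weissman estimators

Take $\ell$ disjoint blocks of size $n'=\lfloor n/\ell\rfloor$ from each sample, and let $1\le k\le n/\ell^5$. On a block with order statistics $X_{1:n'}\le\dots\le X_{n':n'}$, define
$$H=\frac1k\sum_{i=1}^k\log\frac{X_{n'-i+1:n'}}{X_{n'-k:n'}},\qquad W=\log X_{n'-k:n'}+\tau_kH,\qquad\tau_k=\log\frac1p-\sum_{i=k+1}^{n'}\frac1i.$$
Here $H$ is the Hill estimator and $W$ is a log-Weissman estimator. The harmonic sum replaces the usual $\log(n'/k)$ and makes $W$ unbiased for Pareto data. It removes the centring error behind the inconsistency for bounded $k$ in Theorem 7 of DPS.

Let $Z_{j,i}(k)$ be the value of $H$ or $W$, according to the target, on block $i$ of sample $j$. Set it to $0$ if $X_{n'-k:n'}\le0$. Put $\Lambda=\ell^{4+4|\rho_{\min}|}$, and let $\mathcal G$ be the set of multiples of $n^{\rho_{\min}}$ in $[-\ell^2,\ell^2]$.

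Consider triples $(k,g_0,s)$ with $k$ as above, $g_0\in\mathcal G$, and $s$ a multiple of $1/N$ such that $|s|\le\sqrt k/\Lambda^2$. For each triple, let $T_{j,i}$ be the projection of $s(Z_{j,i}(k)-g_0)$ onto $[-\ell^{-2},\ell^{-2}]$, and form the pooled moments
$$M_r=\frac1m\sum_{j=1}^mT_{j,1}\cdots T_{j,r},\qquad1\le r\le\ell.$$
We say that $g\in\mathcal G$ is **accepted for $\boldsymbol\rho$** if the following two conditions hold.

(a) For every $k\le n/\ell^5$,
$$\big|\operatorname{median}_jZ_{j,1}(k)-g\big|\le2\Lambda\{k^{-1/2}+(n/k)^{\bar\rho}\}.$$

(b) For every triple with $|s(g-g_0)|\le\ell^{-2}/2$, there are $\mu_1,\dots,\mu_m\in[-1,1]$ such that
$$|\mu_j-s(g-g_0)|\le\frac{\lambda_j(k)}{\ell^3}\ \text{ whenever }\lambda_j(k)<1,\qquad\Big|M_r-\frac1m\sum_j\mu_j^r\Big|\le\frac{\ell^{1-2r}}{\sqrt m}\ \text{ for }1\le r\le\ell.$$

We round the tolerance in (a) and the tolerances $\lambda_j(k)/\ell^3$ up to integer powers of 2. Only finitely many acceptance rules then occur as $\boldsymbol\rho$ varies, which ensures measurability. The estimator is
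$$\widehat\vartheta=\sup\{g-R(\boldsymbol\rho)/2:\ \boldsymbol\rho\in\Theta,\ g\text{ accepted for }\boldsymbol\rho\},\tag{2}$$
with $\sup\emptyset=0$. Its form is borrowed from the extension formula of McShane (1934).

**Remark 3 (On dependence across samples).** The upper bounds use independence across samples only through Hoeffding's inequality in Lemma A.3. They remain valid if the samples can be divided into a bounded number of families, each consisting of independent samples, since the inequality can be applied to each family. This covers arbitrary dependence when $m$ is bounded.

### 2.4. Inference

Let $\widehat I(\boldsymbol\rho)$ be the convex hull of the values accepted for $\boldsymbol\rho$, extended by $n^{\rho_{\min}}$ on each side.

**Theorem 2.** *Work under the conditions of Theorem 1, with either target, and let $\mathcal P(\boldsymbol\rho')\subset\mathcal P(\boldsymbol\rho)$.*

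1. *On $\mathcal P(\boldsymbol\rho)$, the interval $\widehat I(\boldsymbol\rho)$ contains $\vartheta$ with probability at least $1-1/N$. On $\mathcal P(\boldsymbol\rho')$, its length is at most $\ell^A\Delta(\boldsymbol\rho,\boldsymbol\rho')$ with probability at least $1-1/N$.*
2. *Consider any interval with coverage at least $1-\alpha$ on $\mathcal P(\boldsymbol\rho)$. At some element of $\mathcal P(\boldsymbol\rho')$, its length is at least $\ell^{-A}\Delta(\boldsymbol\rho,\boldsymbol\rho')$ with probability at least $0.99-2\alpha$.*

The interval $\widehat I(\boldsymbol\rho)$ does not depend on $\boldsymbol\rho'$. It is thus optimal, up to logarithms, on all smaller classes at once.

## 3. Distributed inference with unreliable machines

The profile $[\rho,b]$ describes $m$ machines of which at most $b$ are unreliable. Their data may have another tail index, or may approach the common tail arbitrarily slowly. We assume $(\mathcal S)$, and the results apply to both targets.

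We say that an estimator has *rate* $R$ on a class if, for some fixed $C$ and all large $n$, its error exceeds $\ell^CR$ with probability at most $1/3$ throughout the class. All comparisons of rates are up to powers of $\ell$.

**Corollary 1.** *The minimax rate on $\mathcal P([\rho,b])$ is $\{(1+b^2/m)/N\}^{\kappa(\rho)}$. One estimator attains it for all $\rho$ when $b$ is given, and one estimator attains it for all $b$ when $\rho$ is given.*

The benchmark rate $N^{-\kappa(\rho)}$ is therefore preserved up to $b$ of order $\sqrt m$. When $b$ is proportional to $m$, the rate is that of a single machine.

When both parameters are unknown, Theorem 1 and Proposition 1(3) describe every possible compromise. The following one is optimal when many machines are unreliable.

**Corollary 2.** *Let $m=\lfloor n^\mu\rfloor$ with $0<\mu\le2|\rho_{\max}|$, and let $b=\lfloor m/4\rfloor$. Let $E$ be the set of $\rho\in[\rho_{\min},\rho_{\max}]$ such that $(1+\mu/2)\kappa(\rho)<\kappa(\rho_{\min})$.*

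1. *If an estimator has the minimax rate on $\mathcal P([\rho_{\min},b])$, then for each fixed $\rho\in E$ its rate on $\mathcal P([\rho,0])$ is no better than $(n\sqrt m)^{-\kappa(\rho)}$.*
2. *There is one estimator with the minimax rate on every $\mathcal P([\rho,b])$, whose rate on $\mathcal P([\rho,0])$ is $(n\sqrt m)^{-\kappa(\rho)}$ for $\rho\in E$ and $N^{-\kappa(\rho)}$ for $\rho\notin E$.*

For example, let $m=n$ and $[\rho_{\min},\rho_{\max}]=[-2,-1/2]$. An estimator that is optimal for all $\rho$ with a quarter of the machines unreliable has at best the rate $n^{-3/8}$ on reliable data with $\rho=-1/2$. The benchmark rate there is $n^{-1/2}$.

**Corollary 3.** *Among intervals with coverage $0.95$ on $\mathcal P([\rho,\lfloor m/4\rfloor])$, the optimal length on $\mathcal P([\rho,b'])$, for $b'\le m/4$ and in the sense of Theorem 2, is*
$$\approx\Big(\frac{1+b'/\sqrt m}{n\sqrt m}\Big)^{\kappa(\rho)}.$$

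**Remark 4 (On testing before pooling).** It is natural to test tail homogeneity and to report the pooled interval if the test does not reject. Corollary 3 applies to any such procedure that keeps its coverage on $\mathcal P([\rho,\lfloor m/4\rfloor])$. Even if $\rho$ is known and every machine is reliable, it can certify the accuracy of only about $\sqrt m$ of the $m$ machines.

## 4. Discussion

Our results identify the polynomial order of the rates. The logarithmic exponent $A$ has not been optimized. The estimator (2) serves to prove attainability, and we make no claim about its finite-sample performance.

Three restrictions are used in the proofs: the sample sizes are comparable, $m\le n^{2|\rho_{\max}|}$, and a profile does not record that a minority of the samples is better than the majority. The characterization without these restrictions is left open.

## Appendix A: Proofs

### A.1. Auxiliary results

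We assume $(\mathcal S)$, take $n$ large, and write $\Delta=\Delta(\boldsymbol\rho,\boldsymbol\rho')$. Markov's polynomial inequality states that $\|f'\|_d\le\ell^2\|f\|_d/d$ for every polynomial $f$ of degree at most $\ell$.

**Lemma A.1.** *Let $f(x)=\sum_rf_rx^r\in\Pi$ and $0<d\le d'\le1$. Then*
$$\|f\|_d\le\ell^2\frac d{d'}\|f\|_{d'},\qquad|f_r|\le\frac{\ell^{2r}}{r!}\|f\|_1,\qquad\omega\ge\frac1{\ell^2\sqrt m}.\tag{3}$$
*Moreover, there is a constant $\zeta>0$ such that $n^{\rho_{\min}}\le\Delta\le n^{-\zeta}$, and such that $(n/k)^{\rho^*}\le\Delta$ implies $k\le n^{1-\zeta}$.*

**Proof.** The first inequality follows from $f(0)=0$ and Markov's inequality on $[-d',d']$. The second follows by iterating Markov's inequality. The third follows from the first with $d'=1$, because $Q(f)\ge\|f\|_1/\sqrt m$.

The lower bound on $\Delta$ is clear from (1). The upper bound follows by taking $k=\lceil\sqrt n\rceil$ and using $\omega\le1$. Finally, $(n/k)^{\rho^*}\le\Delta$ gives $k/n\le\Delta^{1/|\rho_{\min}|}$, and we decrease $\zeta$ if necessary. □

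**Lemma A.2.** *Let $Z$ be a block estimator with $k\le n/\ell^5$, computed from a sample satisfying $\mathcal C(\gamma,c,\rho)$. There is a random variable $\xi$ with $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\Lambda^2$ such that, with probability at least $1-e^{-\ell^2}$,*
$$|\xi|\le\Lambda/\sqrt k\quad\text{and}\quad|Z-\vartheta-\xi|\le\Lambda(n/k)^\rho.\tag{4}$$

**Proof.** Represent the block as $U(Y_1),\dots,U(Y_{n'})$ with independent unit Pareto $Y_i$. Let $\vartheta+\xi$ be the same estimator computed from the variables $e^cY_i^\gamma$.

By Rényi's representation, $\log Y_{n'-i+1:n'}=\sum_{l=i}^{n'}E_l/l$ with independent unit exponential $E_l$. Hence $\xi=\sum_la_l(E_l-1)$, where
$$\|a\|^2:=\sum_la_l^2\le\gamma^2(1+\tau_k^2)/k\le C\ell^2/k.$$
Since $\mathbb Ee^{u(E_l-1)}\le e^{u^2}$ for $|u|\le1/2$, we have $\mathbb P(|\xi|>y\|a\|)\le3e^{-y/2}$. The first bound in (4) thus fails with probability at most $3e^{-\ell^3/C}$.

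Put $t=n/(k\ell^4)\ge t_0$. The number of $Y_i\ge t$ is binomial with mean at least $k\ell^3/2$. By Chernoff's bound, $Y_{n'-k:n'}\ge t$ except with probability at most $e^{-\ell^3/16}$. In that case
$$|Z-\vartheta-\xi|\le2K(1+|\tau_k|)t^\rho\le\Lambda(n/k)^\rho.\qquad\square$$

**Lemma A.3.** *On $\mathcal P(\boldsymbol\rho)$, a point $g$ of $\mathcal G$ nearest to $\vartheta$ is accepted for $\boldsymbol\rho$ with probability at least $1-1/N$.*

**Proof.** Relabel the samples so that $\sigma$ is the identity. Except with probability at most $Ne^{-\ell^2}$, (4) holds for every $k$ on the first block of every majority sample. A median lies within the range of any strict majority of the values, so (a) holds.

For (b), take $\mu_j=\mathbb ET_{j,1}$. Blocks are i.i.d. within a sample, so $\mathbb EM_r=m^{-1}\sum_j\mu_j^r$. The summands of $M_r$ are independent and bounded by $\ell^{-2r}$. By Hoeffding's inequality, each moment constraint fails with probability at most $2e^{-\ell^2/2}$, and there are at most $N^C$ constraints.

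It remains to bound $\mu_j$ when $\lambda_j=\lambda_j(k)<1$. In that case $(n/k)^{\rho_j}=\lambda_j/\sqrt k$. On the event (4) we have $|s(Z_{j,1}-g)|\le3/\Lambda\le\ell^{-2}/2$, so the projection is inactive and
$$|T_{j,1}-s(g-g_0)-s\xi|\le2\lambda_j/\Lambda.$$
Off that event, the left-hand side is at most $1+|s\xi|$. Taking expectations and using the Cauchy–Schwarz inequality,
$$|\mu_j-s(g-g_0)|\le2\lambda_j/\Lambda+e^{-\ell^2}+\sqrt n\,e^{-\ell^2/2}\le\lambda_j/\ell^3,$$
because $\lambda_j\ge n^{\rho_{\min}}$. □

The next lemma is deterministic.

**Lemma A.4.** *If $g$ is accepted for $\boldsymbol\rho$ and $g'$ for $\boldsymbol\rho'$, then $|g-g'|\le\Lambda^3\Delta$.*

**Proof.** Let $k$ attain the minimum in (1). By Lemma A.1, $k\le n/\ell^5$. We omit $k$ from the notation and put $d=\ell^4\sqrt k\,\Delta$. Recall that rounding at most doubles the tolerances.

If $d>\ell^{-2}/2$, then $k^{-1/2}\le2\ell^6\Delta$, and (a) gives $|g-g'|\le8\Lambda(k^{-1/2}+\Delta)\le\Lambda^3\Delta$.

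Suppose now that $d\le\ell^{-2}/2$. Since $\omega<d/\ell^4\le1$, some $f\in\Pi$ satisfies $\|f\|_{d/\ell^4}>Q(f)$. By (3),
$$\|f\|_d>\ell^2Q(f).\tag{5}$$
After exchanging $(g,\boldsymbol\rho)$ with $(g',\boldsymbol\rho')$ and replacing $f$ by $-f$ if necessary, we may assume that $\max_{|x|\le d}f(x)=\|f\|_d$. By Markov's inequality, $f\ge\|f\|_d/2$ on an interval $B\subset[-d,d]$ of length $d/(2\ell^2)$. Let $x_1$ be its midpoint.

Assume, for a contradiction, that $|g-g'|>\Lambda^3\Delta$. Then $|x_1/(g'-g)|\le\sqrt k/\Lambda^2$. Round $x_1/(g'-g)$ towards zero to a multiple $s$ of $1/N$. Since $d\ge\ell^4\omega\ge\ell^2/\sqrt m$,
$$|s(g'-g)|\le d,\qquad|s(g'-g)-x_1|\le2\ell^2/N\le d/(8\ell^2).$$
Apply (b) with the triple $(k,g,s)$ to both accepted values, obtaining $(\mu_j)$ and $(\mu_j')$. These satisfy the following.

- For every $j$, $|\mu_j|\le\lambda_j$.
- If $\lambda'_j>2d$, then $|\mu'_j|\le\lambda'_j$.
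- If $\lambda'_j\le2d$, then $|\mu'_j-s(g'-g)|\le4d/\ell^3$, and so $\mu_j'\in B$.

The last case includes all majority indices, because $\sqrt k(n/k)^{\rho^*}\le d$. Therefore
$$\frac1m\sum_j\{f(\mu'_j)-f(\mu_j)\}\ge\frac{\|f\|_d}4-Q(f).$$
On the other hand, both vectors reproduce the same moments $M_r$. By (3), the left-hand side is at most
$$\sum_{r=1}^\ell|f_r|\frac{2\ell^{1-2r}}{\sqrt m}\le\frac{4\ell\|f\|_1}{\sqrt m}\le4\ell\,Q(f).$$
Thus $\|f\|_d\le(16\ell+4)Q(f)$, which contradicts (5). □

We turn to the lower bound, and first construct two priors at a single threshold. The label $J$ will record which entry of the profile permits a given perturbation.

**Lemma A.5.** *Let $\boldsymbol\lambda,\boldsymbol\lambda'\in[0,1]^m$ and $0<d\le2\ell^{-8}\omega(\boldsymbol\lambda,\boldsymbol\lambda')$. There are random pairs $(x,J)$ and $(x',J')$ in $[-1,1]\times\{1,\dots,m,\infty\}$ with the following properties.*

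1. *For $j\le m$, $\mathbb P(J=j)\le\ell^{-3}/m$, and this probability is zero if $\lambda_j\le m^{-1/2}$. The same holds for $J'$ and $\lambda'_j$.*
2. *If $J=\infty$ then $x=0$, and otherwise $|x|\le\lambda_J$. If $J'=\infty$ then $x'=d$, and otherwise $|x'-d|\le2\lambda'_{J'}$.*
3. *For $1\le r\le\ell$, $|\mathbb Ex^r-\mathbb E(x')^r|\le\ell^{-3}m^{-1/2}$.*

**Proof.** Let $S=\{j:\lambda_j>\max(d,m^{-1/2})\}$, and define $S'$ likewise. Let $Q^\circ$ be $Q$ with its two sums restricted to $S$ and $S'$. By (3),
$$Q(f)\le Q^\circ(f)+2\|f\|_d+2\ell^2\|f\|_1/\sqrt m\le3\ell^2Q^\circ(f)+2\|f\|_d.$$
Also by (3), $\|f\|_d\le2\ell^{-6}\|f\|_\omega\le2\ell^{-6}Q(f)$. Together these inequalities give
$$\ell^3f(d)\le Q^\circ(f)\quad\text{for all }f\in\Pi.\tag{6}$$

Consider the linear functionals on $\Pi$ of the form
$$f\mapsto\frac1m\sum_{j\in S}\int f\,d\nu_j-\frac1m\sum_{j\in S'}\int f\,d\nu'_j+\int f\,d\chi.$$
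Here $\nu_j$ and $\nu_j'$ are probability measures on $[-\lambda_j,\lambda_j]$ and $[-\lambda_j',\lambda_j']$, and $\chi$ is a signed measure on $[-1,1]$ with total variation norm at most $m^{-1/2}$. These functionals form a compact convex set with support function $Q^\circ$. By (6) and the separation theorem, $f\mapsto\ell^3f(d)$ is one of them. Fix such a representation.

Put $\varepsilon=(\ell^3+|S'|/m)^{-1}$. Let $J$ take each value $j\in S$ with probability $\varepsilon/m$, and in that case draw $x$ from $\nu_j$. Otherwise set $(x,J)=(0,\infty)$. Define $(x',J')$ in the same way from $S'$ and the $\nu'_j$, with default value $(d,\infty)$.

Properties 1 and 2 are immediate. Since $\mathbb P(J'=\infty)=\varepsilon\ell^3$, we have $\mathbb Ef(x')-\mathbb Ef(x)=\varepsilon\int f\,d\chi$ for all $f\in\Pi$. This gives property 3. □

**Lemma A.6.** *For either target and any two profiles, there are priors on $\mathcal P(\boldsymbol\rho)$ and $\mathcal P(\boldsymbol\rho')$ such that:*

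- *the target is constant under each prior, and its two values differ by at least $\ell^{-13}\Delta$;*
- *the total variation distance between the two marginal laws of the data is $\mathrm o(1)$.*

**Proof.** By symmetry, assume that $\bar\rho'=\rho^*$. Hypothesis $\iota=0$ refers to $\boldsymbol\rho$ and hypothesis $\iota=1$ to $\boldsymbol\rho'$. Put $a=\ell^{-12}\Delta$.

*Step 1: thresholds.* Let $k_i=2^i$ and $v_i=k_i/n$. Let $L$ be the smallest nonnegative integer with $v_{L+1}^{|\rho^*|}>\Delta/2$. Then $\Delta\le Cv_L^{|\rho^*|}$. Lemma A.1 gives $v_L\le n^{-\zeta}$, and $L+2\le2\ell$. We claim that
$$\omega(\boldsymbol\lambda(k_i),\boldsymbol\lambda'(k_i))\ge\sqrt{k_i}\,\Delta/(2\ell^2),\qquad0\le i\le L.$$
If $v_i^{|\rho^*|}\le\Delta/2$, this follows from (1). Otherwise $i=L=0$ and $\Delta<2n^{\rho^*}\le2m^{-1/2}$, so it follows from (3). Lemma A.5 therefore applies at each $k_i$ with $d_i=a\ell^2\sqrt{k_i}$.

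*Step 2: distributions.* Observations will have the form $X=V^{-\gamma_0}$, where $V\in(0,1]$ and $\gamma_0=\gamma_{\max}$. Define
$$\varphi_0(v)=1,\qquad\varphi_1(v)=(v/v_L)^a,\qquad\Phi_\iota(v)=\int_0^v\varphi_\iota.$$
With $c_0=0$, $\gamma_1=\gamma_0/(1+a)$ and $c_1=-\gamma_1\{a\log v_L+\log(1+a)\}$, we have
$$\log(v^{-\gamma_0})=c_\iota-\gamma_\iota\log\Phi_\iota(v).\tag{7}$$
For $n$ large, $\gamma_1\ge\gamma_{\min}$ and $|c_1|\le K$. The two tail indices differ by $a\gamma_1$. The two quantile targets differ by $\gamma_1\{a\log(v_L/p)+\log(1+a)\}$. As $p\le v_L$, both differences are at least $\ell^{-13}\Delta$.

Let $I_{-1}=(0,N^{-2}]$, $I_0=(N^{-2},v_0]$, and $I_i=(v_{i-1},v_i]$ for $1\le i\le L$. Split $(1/2,1]$ into intervals $B_{-1},\dots,B_L$ of equal length. Let $h_i$ equal $\varphi_1-1$ on $I_i$, be constant on $B_i$ and vanish elsewhere, the constant being chosen so that $\int h_i=0$.

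The $h_i$ have disjoint supports. We have $|\varphi_1-1|\le1$ on $I_{-1}$ and $|\varphi_1-1|\le2a\ell$ on $(N^{-2},v_L]$, and each $B_i$ has length at least $1/(4\ell)$. It follows that
$$\frac{|h_i|}{d_i}\le\frac2{\ell\sqrt{k_i}},\qquad n\int\frac{h_i^2}{d_i^2}\le\frac8{\ell^2}\quad(i\ge0),\qquad\int h_{-1}^2\le2N^{-2}.\tag{8}$$

Under hypothesis $\iota$, draw pairs $(x_i,J_i)$, $0\le i\le L$, from Lemma A.5, using the primed version when $\iota=1$. The draws are independent across $i$ and across samples. In each sample, give $V$ the density
$$\psi=1+\iota h_{-1}+\sum_{i=0}^Lx_ih_i/d_i.$$
This is a positive probability density on $(0,1]$, and it equals $\varphi_\iota$ on $I_{-1}$.

*Step 3: the second-order condition.* In this step and the next, $\rho_j$ and $\lambda_j$ refer to the profile of hypothesis $\iota$. Call $\min_iJ_i$ the *rank* of a sample. We show that a sample of rank at least $j$ satisfies $\mathcal C(\gamma_\iota,c_\iota,\rho_j)$ if $\rho_j\ne0$.

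The entries of the profile are nonincreasing, so $|x_i-\iota d_i|\le2\lambda_j(k_i)$ for every $i$. For $j'\ge j$ we have $\lambda_{j'}(1)\le n^{\rho_{\max}}\le m^{-1/2}$, which forces $J_0=\infty$. This yields the following bounds.

- On $I_{-1}\cup I_0$, $\psi=\varphi_\iota$.
- On $I_i$ with $i\ge1$, (8) gives $|\psi-\varphi_\iota|\le(4/\ell)v_i^{|\rho_j|}\le(4/\ell)(2v)^{|\rho_j|}$.
- On $(v_L,1]$, $|\psi-1|\le(2/\ell)\mathbb 1_{\{v>1/2\}}$. If $\iota=1$, then also $|\varphi_1-1|\le Ca\ell=\mathrm o(v_L^{|\rho^*|})$ there, and $v_L^{|\rho^*|}\le v^{|\rho_j|}$ because $|\rho_j|\le|\rho^*|$.

Thus $|\psi(v)/\varphi_\iota(v)-1|\le\mathrm o(1)v^{|\rho_j|}$ on $(0,1]$. The same bound holds for $|\Psi/\Phi_\iota-1|$, where $\Psi(v)=\int_0^v\psi$. At $t=1/\Psi(v)$ we have $U(t)=v^{-\gamma_0}$, so (7) gives
$$\log U(t)-c_\iota-\gamma_\iota\log t=\gamma_\iota\log\{\Psi(v)/\Phi_\iota(v)\}.$$
This vanishes for $v\le N^{-2}$. For larger $v$ we have $\Psi(v)\ge v/4$, so it is $\mathrm o(1)t^{\rho_j}$, as required.

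*Step 4: labelling the samples.* Let $D_j$ be the number of samples of rank at most $j$. Then $\mathbb ED_j\le2\ell^{-2}j$, so $\mathbb P(D_{2^{u+1}}>2^u)\le4\ell^{-2}$ for each integer $u\ge0$. A union bound over $u\le\log_2m$ shows that, with probability $1-\mathrm o(1)$, $D_j\le j$ for all $j\le m$.

On this event, the $j$th smallest rank is at least $j$. Ordering the samples by rank and applying Step 3 shows that they belong to the required class, with common parameters $(\gamma_\iota,c_\iota)$. We condition each prior on this event. This changes the marginal laws by $\mathrm o(1)$ in total variation, so it remains to compare the unconditioned laws.

*Step 5: total variation.* Replace each sample of $V$ by a Poisson process with intensity $2C_0n\psi$. Its number of points does not depend on $\psi$. With probability $1-\mathrm o(1)$, all $m$ processes have at least $C_0n$ points, and the original data can then be generated by selecting $n_j$ points at random. It is therefore enough to compare the Poisson experiments.

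Under either prior, the restrictions of a process to the sets $I_i\cup B_i$ and to $(v_L,1/2]$ are independent. The last restriction has the same law under both hypotheses. By (8), the $\chi^2$ divergence on $I_{-1}\cup B_{-1}$ is at most $Cn/N^2$.

For $i\ge0$, let $\mathcal L_x$ be the likelihood ratio of $x_i=x$ against $x_i=0$. Then
$$\mathbb E_0\mathcal L_x\mathcal L_y=\exp(\sigma_i^2xy),\qquad\sigma_i^2=2C_0n\int h_i^2/d_i^2\le1.$$
Under hypothesis 0, $x_i=0$ with probability at least $1/2$, so the corresponding mixture density is at least $1/2$. Expanding the exponential and using property 3 of Lemma A.5, the $\chi^2$ divergence between the two mixtures is at most
$$2\sum_{r\ge1}\frac{\{\mathbb Ex^r-\mathbb E(x')^r\}^2}{r!}\le\frac{4}{\ell^6m}+8\sum_{r>\ell}\frac1{r!}\le\frac5{\ell^6m}.$$
Kullback–Leibler divergence is additive over independent components and is bounded by $\chi^2$ divergence. Its total over all samples and regions is thus at most $10\ell^{-5}+C/N$. Pinsker's inequality completes the proof. □

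### A.2. Main results

**Proof of Theorem 1.** Suppose that the data come from $\mathcal P(\boldsymbol\rho)$ with $\boldsymbol\rho\in\Theta$, and work on the event that the point $g$ of Lemma A.3 is accepted. Then $\widehat\vartheta\ge g-R(\boldsymbol\rho)/2$.

If $g'$ is accepted for $\boldsymbol\rho'\in\Theta$, Lemma A.4 and $\Lambda^3=\ell^{A-1}$ give $g'-g\le\{R(\boldsymbol\rho)+R(\boldsymbol\rho')\}/2$. Hence $\widehat\vartheta\le g+R(\boldsymbol\rho)/2$. Finally,
$$|g-\vartheta|\le n^{\rho_{\min}}\le\Delta(\boldsymbol\rho,\boldsymbol\rho)\le R(\boldsymbol\rho)/2.$$
This proves statement 1.

For statement 2, let $\vartheta_0$ and $\vartheta_1$ be the targets in Lemma A.6. If $R(\boldsymbol\rho)+R(\boldsymbol\rho')<\ell^{-13}\Delta$, the events $\{|\widehat\vartheta-\vartheta_0|\le R(\boldsymbol\rho)\}$ and $\{|\widehat\vartheta-\vartheta_1|\le R(\boldsymbol\rho')\}$ are disjoint. Each has probability at least $2/3$ under its own marginal law. The total variation distance would then be at least $1/3$, a contradiction. □

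**Proof of Theorem 2.** Coverage follows from Lemma A.3. On $\mathcal P(\boldsymbol\rho')$, some $g'$ is accepted for $\boldsymbol\rho'$ with probability at least $1-1/N$. By Lemma A.4, the length of $\widehat I(\boldsymbol\rho)$ is then at most $2\Lambda^3\Delta+2n^{\rho_{\min}}\le\ell^A\Delta$.

For statement 2, consider the marginal law associated with $\boldsymbol\rho'$ in Lemma A.6. Under it, the interval contains its own target with probability at least $1-\alpha$, and the other target with probability at least $1-\alpha-\mathrm o(1)$. It therefore contains both with probability at least $1-2\alpha-\mathrm o(1)$. Since this is an average over $\mathcal P(\boldsymbol\rho')$, the claim follows. □

**Proof of Proposition 1.** We fix $k$, bound $\omega$, and substitute in (1).

1. Let $\lambda_{\rm av}=m^{-1}\sum_j\lambda_j$. The choice $f(x)=x$ gives $\omega\le2\lambda_{\rm av}+m^{-1/2}$. Conversely, (3) gives
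$$Q(f)\ge\frac1m\sum_{j:\lambda_j\ge d}\|f\|_{\lambda_j}\ge\frac{\lambda_{\rm av}-d}{\ell^2d}\|f\|_d.$$
Hence $\omega\ge\lambda_{\rm av}/(1+\ell^2)$. With the last bound in (3), this yields $\omega\approx\lambda_{\rm av}+m^{-1/2}$.

2. Put
$$G=\min_{0<h\le1}\Big\{\frac1m\sum_j\min(\lambda_j,h)+\frac{\eta'}h\Big\}.$$
Take $f(x)=x-x^2/h$ at the minimizing $h$. Then $\|f\|_d=d+d^2/h$ and $Q(f)\le2G+\lambda'_m+(\lambda_m')^2/h$. Thus $\omega\le2G+\lambda'_m$, where $\lambda_m'\le\sqrt k(n/k)^{\rho^*}$.

   Conversely, let $f\in\Pi$ be nonzero. Both profiles have at least $b'$ zeros, so $Q(f)\ge\eta'\|f\|_1$. By Markov's inequality, $M=\ell^4Q(f)/\eta'$ bounds $|f'|$ and $|f''|$ on $[-1,1]$. Let $u=|f'(0)|$. If $u>0$, put $h=u/M\le1$. Taylor's formula gives $\max_{|x|\le\lambda}f(x)\ge(u/2)\min(\lambda,h)$, and therefore
$$uG\le2Q(f)+\eta'M\le2\ell^4Q(f).$$
This is trivial when $u=0$. Taking $h=\min(1,\sqrt{\eta'})$ in the definition of $G$ shows that $G^2\le9\eta'$. For $d=G/(4\ell^4)$ we conclude that $\|f\|_d\le ud+Md^2/2\le Q(f)$. Hence $\omega\ge G/(4\ell^4)$.

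3. Assume that $b\ge b'$, and let $\eta=b/m+m^{-1/2}$. For $h\le1$,
$$bh/m+\eta'/h\ge(\eta h+\eta'/h)/2\ge\sqrt{\eta\eta'}.$$
Together with the choice $h=\sqrt{\eta'/\eta}$, this gives $\sqrt{\eta\eta'}\le G\le2\sqrt{\eta\eta'}+\lambda_m$. By statement 2,
$$\Delta\approx\min_k\{\sqrt{\eta\eta'/k}+(n/k)^{\rho^*}\}.$$
The two terms balance at $k=(n^{2|\rho^*|}\eta\eta')^{1/(1+2|\rho^*|)}$, which lies in $[1,n]$ by $(\mathcal S)$. Their common value is $(\eta\eta'/n)^{\kappa(\rho^*)}$, and rounding $k$ changes it by a bounded factor. □

**Proof of Corollary 1.** Apply Theorem 1 to a single profile and use Proposition 1(3). If one of $\rho$ and $b$ is fixed, the profiles are totally ordered entrywise. By monotonicity, $\Delta(\boldsymbol\rho,\boldsymbol\rho')\le\Delta(\boldsymbol\rho,\boldsymbol\rho)+\Delta(\boldsymbol\rho',\boldsymbol\rho')$ on such a family. Theorem 1(1) then applies with $R(\boldsymbol\rho)=\ell^A\Delta(\boldsymbol\rho,\boldsymbol\rho)$. □

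**Proof of Corollary 2.** By Proposition 1(3),
$$\Delta([\rho,0],[\rho',b])\approx(n\sqrt m)^{-\min(\kappa(\rho),\kappa(\rho'))}.\tag{9}$$
For $\rho\in E$ and $\rho'=\rho_{\min}$, this exceeds the minimax rate $n^{-\kappa(\rho_{\min})}$ by a power of $n$. Statement 1 follows from Theorem 1(2).

For statement 2, we check the condition of Theorem 1(1) for the announced rates, multiplied by a power of $\ell$. Pairs with the same number of zeros are handled as in Corollary 1. For a mixed pair, the right-hand side of (9) is at most $Cn^{-\kappa(\rho')}$ if $\kappa(\rho')\le\kappa(\rho)$ or if $\rho\notin E$. In the remaining case, it equals the rate assigned to $[\rho,0]$. □

**Proof of Corollary 3.** Combine Theorem 2 with Proposition 1(3), noting that $1+\lfloor m/4\rfloor/\sqrt m$ is of order $\sqrt m$. □
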